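\documentclass{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\Real}{\mathbb R}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cF}{\mathcal F}
\newcommand{\s}{\hskip1cm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[TD(0) and LQ control]{TD(0) with Linear Function Approximation and LQ Control: a Counterexample and a Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Szita and L\H{o}rincz stated that TD(0) with linear function approximation finds the optimal policy of the LQ control problem for all learning rates that meet three requirements. We show that this statement is false. It fails with probability 1 on a scalar system, for the learning rates proposed in its proof. We then prove a corrected version for the same algorithm, in every dimension. It assumes that the starting states explore all directions, and it adds one requirement on the learning rates, which can be met online by step halving. The proof consists of a trace inequality and a supermartingale argument, and needs no bound on the states.
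\end{abstract}

\maketitle

\section{Introduction}

Temporal difference learning with linear function approximation converges for on-policy evaluation of a fixed policy \cite{tvr}, but it can diverge in other settings \cite{baird}. For control, Gordon \cite{gordon} proved convergence to a bounded region. The linear-quadratic (LQ) problem is a natural place to look for more. Bradtke \cite{bradtke} treated it by policy iteration, and Du, Meng and Zhang \cite{dmz} proved the convergence of a Q-learning scheme that updates the whole parameter matrix from samples of the system matrices. Szita and L\H{o}rincz \cite{sl} considered ordinary TD(0), which makes a rank-one update at the visited state and changes its policy after every step. Their main theorem \cite[Theorem 3.1]{sl} asserts convergence to the optimal policy. We know of no other proof of it, and of no earlier correction.

This paper does not prove that theorem as stated, because \emph{as stated it is false} (Proposition~\ref{p:false}). We prove instead a corrected version (Theorem~\ref{t:main}) with the same update rule and the same conclusion, under weaker hypotheses on the system and on the initial estimate. It has two additional hypotheses, one on exploration and one on the learning rates. Examples show that neither can simply be omitted. We do not treat the Sarsa and Kalman filter variants of \cite{sl}.

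As in \cite{gordon,sl}, the proof shows that a potential decreases in expectation. The potential in \cite{sl} is the squared distance from the unknown optimum. Ours is a Bellman residual, which the learner can evaluate and which is infinite outside the positive definite cone. With this choice there is no need for estimates on the closed loop norms or on the states, or for an induction keeping the estimate above the optimum.

Several ingredients are borrowed. Making TD updates descend a Bellman residual is Baird's idea \cite{baird}; he alters the direction of the update, whereas we alter only its length. TD learning has been stabilized by reweighting the states \cite{kolter} and by adapting the step size \cite{dabney}. Step halving goes back to Armijo \cite{armijo}. Related acceptance tests appear in \cite{zhou} for Markov decision processes and in \cite{relu} for policy gradients in a scalar LQ problem. We measure the residual by Stein's loss \cite{stein}, and our trace inequality is a relative of Bougerol's contraction property of the Riccati map \cite{bougerol}.

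\section{The LQ control problem}

The state $\bx_t\in\Real^n$ and the control $\bu_t\in\Real^m$ obey
\[
 \bx_{t+1}=F\bx_t+G\bu_t .
\]
At each step the episode ends with probability $p\in(0,1)$, at cost $\bx_t^TQ^f\bx_t$. Otherwise the control is executed, at cost $c(\bx_t,\bu_t)=\bx_t^TQ\bx_t+\bu_t^TR\bu_t$. Here $Q\ge0$, and $R>0$, $Q^f>0$ as in \cite[Appendix A]{sl}. Inequalities between symmetric matrices refer to the semidefinite order, and $\norm{\cdot}$ is the Euclidean norm or its operator norm.

\subsection{The cost-to-go function}

For a feedback gain $L$, put
\[
 A_L=\sqrt{1-p}\,(F+GL),\qquad C_L=pQ^f+(1-p)(Q+L^TRL)\ \ge\ pQ^f .
\]
Given $\Pi\ge0$, the greedy control, which minimizes $c(\bx,\bu)+(F\bx+G\bu)^T\Pi(F\bx+G\bu)$, is $\bu=L_\Pi\bx$, where
\[
 L_\Pi=-(R+G^T\Pi G)^{-1}G^T\Pi F .
\]
The Bellman operator therefore acts on quadratic forms as the map $T$ determined by
\begin{equation}\label{e:T}
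 T(\Pi)\le C_L+A_L^T\Pi A_L\quad\text{for all $L$, with equality for $L=L_\Pi$.}
\end{equation}
Like \cite{sl}, we work in the standard setting where the optimal cost-to-go is finite. It is then $\bx^T\Pi^*\bx$ with $\Pi^*=T(\Pi^*)>0$, and the optimal gain is $L^*=L_{\Pi^*}$.

\subsection{TD(0)}

Given an estimate $\Pi$, a state $\bx$ and a noise value $\nu$, let $\bu=L_\Pi\bx+\nu$. The two possible TD errors are
\begin{align*}
 \delta^{\rm stop}&=\bx^TQ^f\bx-\bx^T\Pi\bx,\\
 \delta^{\rm go}&=c(\bx,\bu)+(F\bx+G\bu)^T\Pi(F\bx+G\bu)-\bx^T\Pi\bx .
\end{align*}
Fig.~\ref{f:td} shows the algorithm.\footnote{We follow the displayed equations of \cite{sl}. Its pseudocode omits the term $\bx^TQ\bx$ and places STOP before the update. Proposition~\ref{p:false} and its proof hold for that reading too.}

\begin{figure}[ht]
\begin{tabular}{l}
\hline\hline
choose $\Pi_0$ and draw $\bx_0$ from $\mu$\\
for $t=0,1,2,\dots$\\
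\s draw $\nu_t$, set $\bu_t=L_{\Pi_t}\bx_t+\nu_t$, choose the learning rate $\alpha_t$\\
\s with probability $p$: \ $\delta_t=\delta^{\rm stop}$, draw $\bx_{t+1}$ from $\mu$\\
\s otherwise: \ $\delta_t=\delta^{\rm go}$, $\bx_{t+1}=F\bx_t+G\bu_t$\\
\s $\Pi_{t+1}=\Pi_t+\alpha_t\delta_t\bx_t\bx_t^T$\\
\hline\hline
\end{tabular}
\caption{The TD(0) algorithm of \cite{sl}, with restarts made explicit}\label{f:td}
\end{figure}

An episode is finite, so convergence only makes sense if the process is restarted. Neither the restarts nor the noise are specified in \cite{sl}. We take the starting states to have a common law $\mu$, and the $\nu_t$ to be identically distributed. These variables and the stopping decisions are all independent. Let $\cF_t$ be the history up to and including $\bx_t$ and $\nu_t$, but not the stopping decision at time $t$. Learning rates are always \emph{online}, that is, $\alpha_t$ is $\cF_t$-measurable.

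\section{Convergence}

The requirements of \cite{sl} on the learning rates are
\begin{equation}\tag{R}
 0<\alpha_t\le\norm{\bx_t}^{-4},\qquad \sum_t\alpha_t=\infty,\qquad \sum_t\alpha_t^2<\infty .
\end{equation}
Its main theorem assumes that $\Pi_0\ge\Pi^*$ and that $\norm{F+GL}\le1/\sqrt{1-p}$ for some $L$. It claims that online rates satisfying (R) exist, and that all such rates give convergence to the optimal policy. The rates proposed there are
\[
 \bar\alpha_t=\min\{\alpha'_t,\norm{\bx_t}^{-4}\}.
\]
Here and below, $\alpha'_t\in(0,1]$ is any fixed deterministic sequence with $\sum\alpha'_t=\infty$ and $\sum(\alpha'_t)^2<\infty$.

\begin{prop}\label{p:false}
Let $n=m=1$, $p=1/2$, $F=4/3$, $G=1$, $Q=0$, $R=45$, $Q^f=1$ and $\Pi_0\ge3$. Suppose that either the noise is zero and $\mu$ is not concentrated at $0$, or the noise is integrable and $\mu$ has unbounded support. Use the rates $\bar\alpha_t$ with $\alpha'_t=1/(t+1)$. Then the hypotheses of \cite[Theorem 3.1]{sl} hold, and with probability 1 the rates satisfy {\rm(R)} but $L_{\Pi_t}$ does not converge to $L^*$.
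\end{prop}

Appendix~\ref{a:ex} contains the proof.

To state the correction, fix a gain $L$ for which $A_L$ has spectral radius less than 1. Any $L$ with $\norm{F+GL}<1/\sqrt{1-p}$ will do. A suitable gain exists even without a norm hypothesis, because \eqref{e:T} gives $A_{L^*}^T\Pi^*A_{L^*}<\Pi^*$. Put
\[
 \Sigma=\sum_{k\ge0}A_L^k(A_L^k)^T,\qquad b=\norm{\Sigma}\tr(\Sigma C_L).
\]
For $\Pi>0$, define
\begin{equation}\label{e:J}
 J(\Pi)=\Bigl[\tr\bigl(\Pi^{-1}T(\Pi)\bigr)-\log\det\bigl(\Pi^{-1}T(\Pi)\bigr)-n\Bigr]
 +\bigl(\tr(\Sigma\Pi)-b\bigr)_+^2 ,
\end{equation}
where $y_+=\max\{y,0\}$. For all other symmetric matrices let $J=\infty$. The bracket is Stein's loss between $T(\Pi)$ and $\Pi$. The last term serves only to make the sublevel sets bounded. The expected change of $J$ in a step with rate $\alpha$ is
\[
 D(\Pi,\bx,\nu,\alpha)=pJ(\Pi+\alpha\delta^{\rm stop}\bx\bx^T)
 +(1-p)J(\Pi+\alpha\delta^{\rm go}\bx\bx^T)-J(\Pi).
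\]
Write $D_t(\alpha)=D(\Pi_t,\bx_t,\nu_t,\alpha)$. Evaluating it takes the gain $L$ and the data $F,G,Q,R,Q^f,p$ that already occur in the algorithm. It does not involve $\Pi^*$.

The two additional hypotheses are the following.
\begin{enumerate}
\item[(E)] Every nonempty open cone in $\Real^n$ has positive $\mu$-measure, and $0$ lies in the support of the noise.
\item[(S)] There are $\cF_t$-measurable $\epsilon_t\ge0$ such that, with probability 1, $\sum_t\epsilon_t<\infty$ and
\[
 D_t(\alpha_t)\le\min\{0,D_t(\bar\alpha_t)\}+\epsilon_t\quad\text{for all }t .
\]
\end{enumerate}
For example, (E) holds for nondegenerate Gaussian starting states with centered Gaussian or zero noise. Condition (S) says that, up to a summable error, the chosen rate does no worse than the rates $0$ and $\bar\alpha_t$.

\begin{thm}\label{t:main}
Assume {\rm(E)}, and let $\Pi_0>0$; in particular, any $\Pi_0\ge\Pi^*$ is allowed. Then there are learning rates that satisfy {\rm(R)} and {\rm(S)} with probability 1 and can be computed online. Namely, let $\alpha_t$ be the first $\alpha$ among $\bar\alpha_t,\bar\alpha_t/2,\bar\alpha_t/4,\dots$ for which
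\begin{equation}\label{e:rule}
 D_t(\alpha)\le\alpha e^{-s_t}+2^{-t},\qquad\text{where } s_t=\sum_{j<t}\alpha_j .
\end{equation}
For all learning rates satisfying {\rm(S)}, with probability 1 every $\Pi_t$ is positive definite, $\Pi_t\to\Pi^*$, and $L_{\Pi_t}\to L^*$.
\end{thm}

For scalar states without noise, no test is needed. It is enough to impose the summability requirements on $\alpha_t\bx_t^4$ instead of $\alpha_t$.

\begin{thm}\label{t:scalar}
Let $n=1$, $G\ne0$, $\Pi_0\ge0$, and let the noise be zero. If $\beta_t=\alpha_t\bx_t^4$ satisfies $0\le\beta_t\le1$, $\sum\beta_t=\infty$ and $\sum\beta_t^2<\infty$ with probability 1, then $\Pi_t\to\Pi^*$ and $L_{\Pi_t}\to L^*$ with probability 1.
\end{thm}

Both theorems are proved in Appendix~\ref{a:proof}, which does not depend on Appendix~\ref{a:ex}.

\appendix

\section{The unboundedness of $\norm{\bx_t}$ and other obstacles}\label{a:ex}

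In \cite[Corollary A.4]{sl}, boundedness of the states is inferred from $\norm{\bx_{t+1}}\le q\norm{\bx_t}$, although $q=1/\sqrt{1-p}>1$. In our example the optimal closed loop does expand. Long episodes then produce states so large that a single update overwrites the estimate.

\begin{proof}[Proof of Proposition~\ref{p:false}]
Here
\[
 T(\Pi)=\frac12+\frac12\cdot\frac{80\,\Pi}{45+\Pi},\qquad F+GL_\Pi=\frac{60}{45+\Pi}.
\]
The only nonnegative fixed point of $T$ is $\Pi^*=3$, and $F+GL^*=5/4$. The norm hypothesis holds with $L=0$, since $4/3<\sqrt2$. By induction, $\Pi_{t+1}\ge(1-\alpha_t\bx_t^4)\Pi_t\ge0$, so the algorithm is always well defined. The only nontrivial part of (R) is $\sum\alpha_t=\infty$, which follows from Lemma~\ref{l:visit} applied to a fixed bounded set of positive probability.

Generate episode $k$ from a starting state $\xi_k$, noise values $\nu_{k,0},\nu_{k,1},\dots$ and its own stopping decisions. Let $a=6/5$ and $j_k=\lceil\log_2k\rceil$. Under either assumption of the proposition there is an $\eta>0$ such that the event
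\[
 |\xi_k|-\sum_{i\ge0}a^{-i-1}|\nu_{k,i}|\ge\eta
\]
has a probability $\kappa>0$. Call episode $k$ \emph{long} if this event occurs and the episode does not stop at any of its steps $0,\dots,j_k$. Episodes are long independently, with probabilities at least $\kappa/(4k)$. By the Borel--Cantelli lemma, almost surely infinitely many are long. By the law of large numbers, almost surely episode $k$ starts at time $O(k)$.

Take a run with these two properties, and suppose that $L_{\Pi_t}\to L^*$. Then $\Pi_t\to3$, and $|\bx_{t+1}|\ge a|\bx_t|-|\nu_t|$ within all late episodes. If $t$ is the time of step $j_k$ of a late long episode $k$, it follows that $|\bx_t|\ge\eta a^{j_k}$. Hence
\[
 \bx_t^4\ge\eta^4k^r,\qquad r=\log_2a^4=\log_2 2.0736>1 .
\]
Since $t=O(k)$, for large $k$ we have $\alpha_t=\bx_t^{-4}$, and so
\[
 \Pi_{t+1}=\frac{45\bu_t^2+\Pi_t(F\bx_t+\bu_t)^2}{\bx_t^2}\ge\frac{80\,\Pi_t}{45+\Pi_t}.
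\]
This happens infinitely often, and the right side tends to 5. That contradicts $\Pi_t\to3$.
\end{proof}

With Gaussian starting states and zero noise the example satisfies (E). Thus (S) cannot be replaced by (R) in Theorem~\ref{t:main}.

Two more obstacles appear in dimension 2. Take zero noise and
\[
 p=\tfrac12,\quad F=\diag(\tfrac12,0),\quad G=(0,1)^T,\quad Q=0,\quad R=1,\quad Q^f=I .
\]
Then $\Pi^*=\diag(4/7,1/2)$, $L_\Pi=-(1+\Pi_{22})^{-1}(\Pi_{21}/2,\,0)$ and $L^*=0$.

\smallskip
\emph{Some exploration is necessary.} Start every episode at $(0,1)^T$, and let $\Pi_0=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)\ge\Pi^*$. The only states visited are $(0,1)^T$ and $0$. For any rates satisfying (R), the entry $\Pi_{21}$ stays equal to 1 and $\Pi_{22}$ stays in $[0,2]$. Hence $\norm{L_{\Pi_t}-L^*}\ge1/6$ for all $t$.

\smallskip
\emph{The rates must depend on the estimate.} Let $\Pi_0=\diag(N,1)\ge\Pi^*$ with $N\ge4$, and let $\bx_0=(y,z)^T$ with $yz\ne0$. Both possible values of $\delta_0$ are at most $-\frac34Ny^2$, so
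\[
 R+G^T\Pi_1G\le2-\tfrac34N\alpha_0y^2z^2 .
\]
If $\alpha_0>0$ does not depend on $N$, this is negative for large $N$. After one step the function to be minimized over $\bu$ is unbounded below, and no greedy control exists. In particular, the updates do not preserve the inequality $\Pi_t\ge\Pi^*$ on which the proof in \cite{sl} relies.

\section{The proof of the main theorem}\label{a:proof}

We use the following standard form of the supermartingale convergence theorem.

\begin{lem}[Robbins and Siegmund \cite{rs}]\label{l:rs}
Let $z_t,g_t,\epsilon_t$ be finite, nonnegative and $\cF_t$-measurable. Suppose that $E(z_{t+1}|\cF_t)\le z_t-g_t+\epsilon_t$, and that $\sum\epsilon_t<\infty$ almost surely. Then almost surely $z_t$ has a finite limit and $\sum g_t<\infty$.
\end{lem}

The next lemma is all that we need to know about the states. Let $P_0$ be the product of $\mu$ and the law of the noise.

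\begin{lem}\label{l:visit}
Let the sets $U(\Pi)\subseteq\Real^n\times\Real^m$ depend measurably on $\Pi$, with $P_0(U(\Pi))\ge\kappa>0$. Let $I_t$ be the indicator of $(\bx_t,\nu_t)\in U(\Pi_t)$. Then $\sum\alpha'_tI_t=\infty$ almost surely.
\end{lem}

\begin{proof}
A restart has probability $p$, so $E(I_t|\cF_{t-1})\ge p\kappa$. The partial sums of $\sum\alpha'_t\bigl(I_t-E(I_t|\cF_{t-1})\bigr)$ form an $L^2$-bounded martingale and therefore converge, whereas $\sum\alpha'_tp\kappa=\infty$.
\end{proof}

We write $\nabla J$ for the symmetric matrix such that the derivative of $J$ in a symmetric direction $X$ is $\tr(\nabla J\,X)$.

\begin{lem}\label{l:J}
The function $J$ is nonnegative and continuously differentiable on $\{\Pi>0\}$, and has the following properties.
\begin{enumerate}
\item[(i)] The sets $\{J\le N\}$, $N<\infty$, are compact.
\item[(ii)] $J(\Pi)=0$ if and only if\/ $\Pi=\Pi^*$.
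\item[(iii)] If\/ $\Pi>0$ and $\Pi\ne\Pi^*$, then there is an $\bx$ with
\begin{equation}\label{e:descent}
 \bigl(\bx^T(T(\Pi)-\Pi)\bx\bigr)\bigl(\bx^T\nabla J(\Pi)\bx\bigr)<0 .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Write $M=T(\Pi)$, $B=M-\Pi$ and $A=A_{L_\Pi}$. By \eqref{e:T}, $M\ge pQ^f$ and $M>A^T\Pi A$. The map $T$ is smooth, so $J$ is continuously differentiable. The bracket in \eqref{e:J} equals $\sum_i(\lambda_i-1-\log\lambda_i)$, where the $\lambda_i>0$ are the eigenvalues of $\Pi^{-1/2}M\Pi^{-1/2}$. It is therefore nonnegative, and zero exactly when $B=0$. Also, \eqref{e:T} and $A_L\Sigma A_L^T=\Sigma-I$ give
\begin{equation}\label{e:trace}
 \tr(\Sigma B)\le\tr(\Sigma C_L)-\tr\Pi\le\frac{b-\tr(\Sigma\Pi)}{\norm{\Sigma}} .
\end{equation}

(i) If $J(\Pi)\le N$, then all $\lambda_i$ are at most some $\Lambda=\Lambda(N)$, so $\Pi\ge M/\Lambda\ge pQ^f/\Lambda$. Moreover $\tr\Pi\le\tr(\Sigma\Pi)\le b+\sqrt N$. These bounds define a compact set on which $J$ is continuous.

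(ii) At $\Pi^*$ we have $B=0$, so $J(\Pi^*)=0$ by \eqref{e:trace}. For the converse it suffices to show that $B=0$ forces $\Pi=\Pi^*$. If $B=0$, then $A^T\Pi A<\Pi$, so $A^k\to0$. By \eqref{e:T}, $\Pi^*-\Pi\le A^T(\Pi^*-\Pi)A$, and iterating gives $\Pi^*\le\Pi$. Exchanging the roles of the two fixed points gives equality.

(iii) We have just seen that $B\ne0$. We show that $J$ decreases in the direction $B$. By \eqref{e:T}, $T$ lies below an affine map that touches it at $\Pi$, so the derivative of $T$ in the direction $B$ is $A^TBA$. The derivative of the bracket in \eqref{e:J} is therefore
\[
 \tr\bigl((\Pi^{-1}-M^{-1})A^TBA\bigr)-\tr(\Pi^{-1}B\,\Pi^{-1}B).
\]
Replace each $X\in\{\Pi,M,B\}$ by $\Pi^{-1/2}X\Pi^{-1/2}$, and $A$ by $\Pi^{1/2}A\Pi^{-1/2}$. This preserves both the expression and the inequality $A^T\Pi A<M$, so to find its sign we may take $\Pi=I$. Then $K=AM^{-1/2}$ has $\norm K<1$, and $I-M^{-1}=M^{-1/2}BM^{-1/2}$. The expression becomes
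\[
 \tr(BK^TBK)-\tr(B^2)\le\bigl(\norm K^2-1\bigr)\tr(B^2)<0,
\]
by the Cauchy--Schwarz inequality for the Frobenius norm. In the original coordinates, the derivative of the last term of \eqref{e:J} is $2(\tr(\Sigma\Pi)-b)_+\tr(\Sigma B)$, which is at most 0 by \eqref{e:trace}. Thus $\tr(\nabla J\,B)<0$.

Finally, let $\bv_1,\dots,\bv_n$ be an orthonormal eigenbasis of $B$. Then
\[
 \sum_i(\bv_i^TB\bv_i)(\bv_i^T\nabla J\,\bv_i)=\tr(\nabla J\,B)<0,
\]
so one of the $\bv_i$ satisfies \eqref{e:descent}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The function $D$ vanishes at $\alpha=0$. Near any point with $\Pi>0$ and $\alpha=0$, it is finite and $\partial_\alpha D$ is jointly continuous, with
\begin{equation}\label{e:slope}
 \partial_\alpha D(\Pi,\bx,\nu,0)=\bigl(p\,\delta^{\rm stop}+(1-p)\delta^{\rm go}\bigr)\,\bx^T\nabla J(\Pi)\bx .
\end{equation}
For $\nu=0$, this is the left side of \eqref{e:descent}.

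\medskip
\underline{$\bullet$ The halving rule satisfies (S).}
If $\Pi_t>0$, then $D_t(\alpha)\to0$ as $\alpha\to0$, so the halving terminates. Since $D_t(\alpha_t)$ is finite, $\Pi_{t+1}>0$. If $D_t(\bar\alpha_t)\le0$, the first trial is accepted. Hence the inequality in (S) holds with $\epsilon_t=\alpha_te^{-s_t}+2^{-t}$. These numbers are summable, because $\alpha_t\le1$ gives $\alpha_te^{-s_t}\le e\int_{s_t}^{s_{t+1}}e^{-s}\,ds$.

\medskip
\underline{$\bullet$ (S) implies convergence.}
Take any rates satisfying (S). By induction, $D_t(\alpha_t)$ is finite and $\Pi_{t+1}>0$ for all $t$. We have $E(J(\Pi_{t+1})|\cF_t)=J(\Pi_t)+D_t(\alpha_t)$. By Lemma~\ref{l:rs}, almost surely $J(\Pi_t)$ has a finite limit $J_\infty$, and
\begin{equation}\label{e:gain}
 \sum_t\bigl(-D_t(\bar\alpha_t)\bigr)_+<\infty .
\end{equation}

Fix an integer $N\ge 2$, and let $\mathcal K$ be the compact set $\{1/N\le J\le N\}$. For each $\Pi\in\mathcal K$, the solutions of \eqref{e:descent} form a nonempty open cone. By (E), one solution $\bx$ lies in the support of $\mu$. By continuity of $\partial_\alpha D$, there are an open neighborhood $W$ of $\Pi$, a bounded open neighborhood $U$ of $(\bx,0)$, and an $\eta>0$ such that
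\[
 D\le-\eta\alpha\quad\text{on }W\times U\times[0,\eta].
\]
By (E), $P_0(U)>0$. Cover $\mathcal K$ by finitely many of the sets $W$, and keep the smallest of their constants $\eta$. For $\Pi\in\mathcal K$, let $U(\Pi)$ be the set $U$ belonging to the first $W$ that contains $\Pi$. For other $\Pi$, let it be the whole space. Lemma~\ref{l:visit} gives $\sum\alpha'_tI_t=\infty$ almost surely.

Suppose that $1/N<J_\infty<N$. For every large $t$ with $I_t=1$, we have $\Pi_t\in\mathcal K$, the state $\bx_t$ lies in a fixed bounded set, and so $\bar\alpha_t=\alpha'_t\le\eta$. Thus $D_t(\bar\alpha_t)\le-\eta\alpha'_t$, contradicting \eqref{e:gain}. As $N$ was arbitrary, $J_\infty=0$ almost surely. Lemma~\ref{l:J}(i) and (ii) now give $\Pi_t\to\Pi^*$, and hence $L_{\Pi_t}\to L^*$.

\medskip
\underline{$\bullet$ The halving rule satisfies (R).}
Since $0<\alpha_t\le\bar\alpha_t$, only $\sum\alpha_t=\infty$ needs proof. Fix a compact set $U$ with $P_0(U)>0$, and consider the times at which $(\bx_t,\nu_t)\in U$. We know that $\Pi_t\to\Pi^*$, and $\nabla J(\Pi^*)=0$ because $\Pi^*$ minimizes $J$. By \eqref{e:slope} and continuity, $D_t(\alpha'_t)=o(\alpha'_t)$ along these times. If $s_t$ were bounded, then \eqref{e:rule} would accept $\bar\alpha_t=\alpha'_t$ at all but finitely many of them. Lemma~\ref{l:visit} would then give $s_t\to\infty$, a contradiction.
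\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:scalar}]
The update reads $\Pi_{t+1}=(1-\beta_t)\Pi_t+\beta_tY_t$, where $Y_t=Q^f$ at a stop, and otherwise
\[
 Y_t=\min_L\bigl(Q+L^TRL+(F+GL)^2\Pi_t\bigr).
\]
So $\Pi_t\ge0$ and $E(Y_t|\cF_t)=T(\Pi_t)$. Since some $L$ has $F+GL=0$, there is a constant $C$ with $0\le Y_t\le C$. By \eqref{e:T}, $T$ is concave and nondecreasing on $[0,\infty)$. Its chords through $\Pi^*$ therefore have slopes in $[0,1-\theta]$, where $\theta=T(0)/\Pi^*\in(0,1]$. Separating the conditional mean and variance, we obtain
\[
 E\bigl((\Pi_{t+1}-\Pi^*)^2\,\big|\,\cF_t\bigr)\le(1-\theta\beta_t)(\Pi_t-\Pi^*)^2+C^2\beta_t^2 .
\]
By Lemma~\ref{l:rs}, almost surely $(\Pi_t-\Pi^*)^2$ converges and $\sum\beta_t(\Pi_t-\Pi^*)^2<\infty$. Because $\sum\beta_t=\infty$, the limit is 0.
\end{proof}

\end{document}
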